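\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\ub}{\bar{\bm{\beta}}}
\newcommand{\hz}{\hat\zeta}

\title{\bf\large THE SAMPLE SIZE OF CONDITIONAL VARIABLE SCREENING IN
GENERALIZED LINEAR MODELS WITH GAUSSIAN PREDICTORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
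\begin{document}
\maketitle

\begin{abstract}
In a linear model, a projection removes the coefficients of known active
predictors, however large they are. We study what these coefficients cost in a
generalized linear model. Suppose that $t_c$ active predictors are known and
that at most $s$ others, with coefficients of size at least $b$, must be found
among $p\ge n$ Gaussian predictors with an unknown, well-conditioned
covariance. We show that the necessary and sufficient sample size is of order
$\log p/(b^2J)$, where $J$ is the Fisher information of the model after its
linear predictor is blurred by Gaussian noise of variance $b^2(s+t_c/\log p)$.
The result covers any known response family that is informative about the
linear predictor and whose blurred information varies regularly. The
coefficient scales must be polynomially bounded in $p$, and the blur must be at
most half the standard deviation of the linear predictor. The upper bound is
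attained, with exact recovery, by polynomially many lasso fits. The lower bound
applies to every method that reduces the dimension by a power of $p$. We obtain
explicit rates for logistic, probit and noiseless binary regression and, over a
stated range, for Poisson regression.
\end{abstract}

\section{Introduction}

Many scientific studies record far more predictors than observations, although
only a few of the predictors affect the response. Variable screening aims to
discard most of them while keeping every active one. \citet{SIS} called this
requirement the sure screening property and established it for a ranking of
marginal correlations. \citet{FS} carried marginal screening over to
generalized linear models, and \citet{HOLP} proposed to rank the entries of the
minimum-norm least squares solution instead.

Some active predictors are often known beforehand, and they tend to be the ones
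with the largest effects. \citet{CSIS} used such knowledge by adding each
candidate in turn to a model containing the known predictors. For linear
models, \citet{ZJL} projected the known predictors out of the data. Their COLP
estimator is free of the known coefficients, and their FOLP algorithm repeats
the projection as new predictors are selected. They applied COLP to a binary
leukemia diagnosis, obtained a perfect separation of the training sample with
three genes, and left the extension to generalized linear models open.

This extension raises a question that the linear model hides. Large known
coefficients cannot be projected out of a binary or count response, because
they decide which observations are informative. For a binary response these are
the observations near the class boundary. For a count they are the observations
with the largest means. There may be few of them, and they must also serve to
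estimate the known coefficients. How many observations does conditional
screening then need?

We answer this question by one formula. Let $t_c$ active predictors be known,
and let at most $s$ others have coefficients of size at least $b$. A classical
calculation suggests the sample size $\log p/(b^2J)$, with $J$ the Fisher
information for a shift of the linear predictor. We prove that this is the
right order once $J$ is computed \emph{after blurring the linear predictor by
Gaussian noise of variance $b^2(s+t_c/\log p)$}. The upper and lower bounds hold
for Gaussian predictors and any known response family, under assumptions
(A1)--(A3) of Section~\ref{sec:theory}. They match under a regularity condition
(A4). For logistic regression whose linear predictor has standard deviation
$B\ge1$, the formula gives
\begin{equation}\label{eq:logit}
n\asymp \frac{B\log p}{b^2}+\frac{B}{b}\sqrt{(t_c+s\log p)\log p}.
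\end{equation}
For noiseless labels only the second term remains. In Poisson regression, large
known coefficients reduce the sample size by the factor $e^{-B^2/2}$ up to an
explicit threshold. Beyond it, the size of the conditioning set starts to
matter.

The closest earlier results are of three kinds. First, least squares applied to
the response, or to a fixed transformation of it, recovers the support of a
Gaussian single-index model \citep{NLC}. Guarantees of this kind ask for a
sample size of order $(B/b)^2\log p$. Second, Euclidean estimation rates in
logistic regression with large $B$ have been studied by \citet{HM}, \citet{MM}
and \citet{CM}. With $t$ active predictors, thresholding the sparse estimator of
\citet{MM} is guaranteed to work with $t(B/b^2+B/b)$ observations, up to
logarithms. Neither route is optimal for screening. For noiseless labels with
$t_c\le s$ and $B/b=s$, both ask for about $s^2$ observations, whereas the
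optimal order is $s^{3/2}\log p$. Third, \citet{SC} gave information-theoretic
bounds for general response families. Their converse conditions on the non-zero
coefficients, so it does not see the cost of estimating them. To our knowledge,
matching bounds that include this cost have not been available.

Several of our ideas have earlier sources. The blurred information also drives
the replica formula of \citet{BKMMZ} for mean squared error when $n$ and $p$ are
proportional. Our method rests on the proportionality of least squares under a
Gaussian design \citep{Bri,LD}. It extends to general responses the
localization used for learning halfspaces \citep{BL,DKS}, and it ends with the
multi-stage lasso of \citet{Zh}. The main step of the lower bound shows that
uncertainty about the known coefficients acts like independent noise in each
observation. It combines a leave-one-out argument, Gaussian side information
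\citep{Eld}, and a two-replica bound for random projections in the spirit of
\citet{Ree}.

Section~\ref{sec:method} introduces the method. Section~\ref{sec:theory} states
the main theorems and Section~\ref{sec:examples} evaluates them for binary and
count responses. Section~\ref{sec:conclusion} discusses their limits. All proofs
are in the appendix.

\section{A new conditional variable screening method: BCLS}\label{sec:method}

We observe $n$ independent copies of $(\bx,y)$, where $\bx\in\mathbb R^p$ and
$3\le n\le p$. Given $\bx$, the response has density $f(\cdot\mid\bx^\top\bb)$
with respect to a fixed $\sigma$-finite measure. The family $f$ is known, but it
need not be exponential, smooth or monotone.

Let $\cT=\{j:\beta_j\ne0\}$. Let $\cC$ be a conditioning set of size $t_c\ge1$,
let $\cD$ be its complement, of size $p_d$, and put $\cT_\cD=\cT\cap\cD$. We are
given an integer $s\ge1$ with $|\cT_\cD|\le s$. Write
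$B^2=\var(\bx^\top\bb)$, and let $b>0$ be a lower bound for $|\beta_j|$ on
$\cT_\cD$. Define the effective model size and the relative blur by
\[
t_e=t_c+s\log p,\qquad \tau=\frac bB\sqrt{\frac{t_e}{\log p}}.
\]

\begin{defi}\label{def:R}
For $0<q\le1$, let $V\sim N(0,1-q^2)$ and $\zeta\sim N(0,1)$ be independent. Put
$U=V+q\zeta$ and draw $y$ from $f(\cdot\mid BU)$. The resolution function of the
model is
\[
R(q)=\E\hz^2,\qquad\text{where }\ \hz=\E(\zeta\mid V,y).
\]
\end{defi}

Thus $R(q)\in[0,1]$ is the fraction of the variance of a perturbation of
relative size $q$ that one response explains. Let $\varphi$ be the standard
normal density and put $f_q(y\mid V)=\int f(y\mid BV+Bqz)\varphi(z)\,dz$. Then
$\hz=q\,\partial_V\log f_q(y\mid V)$. Hence $J(q)=R(q)/(qB)^2$ is the Fisher
information for a shift of the linear predictor after it is blurred by
$N(0,q^2B^2)$ noise.

Suppose that a vector $v$ estimates the direction of $\bb$ with error at most
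$h$. We add to the conditioning set the artificial predictor
\[
x_0=\bx^\top v+hg,
\]
where $g\sim N(0,1)$ is generated independently. For Gaussian $\bx$, any linear
combination of $(x_0,\bx)$ that is uncorrelated with $x_0$ and $\bx^\top\bb$ is
independent of $(x_0,y)$. Consequently, for \emph{every} bounded function
$\psi$, the population regression of $\psi(x_0,y)$ on $(x_0,\bx)$ assigns to
$\bx$ an exact multiple of $\bb$. We may therefore transform the response so as
to emphasize the informative observations without distorting the support.

For $a\in\mathbb R$ and $\sigma>0$, let $\psi_{a,\sigma}(x_0,y)$ be the ratio
\[
\frac{\int z f(y\mid ax_0+\sigma z)\varphi(z)\,dz}
     {\int f(y\mid ax_0+\sigma z)\varphi(z)\,dz}
\]
clipped to $[-1,1]$, and zero where the ratio is undefined. With $\kappa\ge1$
the constant in the assumptions below, let $\Psi$ consist of these functions for
$(a,\sigma)$ in a grid of mesh $p^{-5\kappa-2}$ on
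$[-p^{\kappa+1},p^{\kappa+1}]\times[p^{-\kappa-1},p^{\kappa+1}]$. We call the
following algorithm blurred conditional least squares (BCLS). It uses two
constants $L_1$ and $L_2$.

\begin{enumerate}[leftmargin=*]
\item (Initialization) Set $v=0$, $h=1$, $m=\lceil L_1t_e\rceil$ and
$\hat\cS=\emptyset$.

\item (Fit) If fewer than $m$ unused observations remain, return $\hat\cS$.
Otherwise take $m$ of them, with design matrix $X$, and generate the column
$X_0$ of artificial predictors. Put $\cA=\cC\cup\operatorname{supp}(v)$ and
$\lambda=L_1\sqrt{\log p/m}$. For each $\psi\in\Psi$, let $\widetilde Y$ be the
vector of transformed responses, rescaled to norm $\sqrt m$ unless it is zero.
For $\cF\subset\cA^c$, let $\theta(\cF)$ be the $\theta$-part of a minimizer of
\[
\frac1{2m}\|\widetilde Y-\theta_0X_0-X\theta\|^2
+\lambda\sum_{j\notin\cA\cup\cF}|\theta_j|,
\qquad \theta_0\in\mathbb R,\ \theta\in\mathbb R^p.
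\]
Keep the $\psi$ for which $\|\theta(\emptyset)\|$ is largest.

\item (Test) If $h\|\theta(\emptyset)\|<L_2\sqrt{t_e/m}$, double $m$ and return
to Step 2.

\item (Selection) Otherwise the fit is accepted. Put $\cF_0=\emptyset$ and
$\cF_{l+1}=\{j\notin\cA:|\theta_j(\cF_l)|>12\kappa\lambda\}$. With
$l_*=\lfloor\log_2s\rfloor+1$, set
$\hat\cS=\{j\in\cD:|\theta_j(\cF_{l_*})|>12\kappa\lambda\}$.

\item (Update) Retain the entries of $\theta(\emptyset)$ in $\cC$ and the $s$
entries in $\cD$ of largest absolute value. Normalize the result to obtain the
new $v$. Halve $h$, reset $m$ to $\lceil L_1t_e\rceil$, and return to Step 2.
\end{enumerate}

Leaving $X_0$ and $X_\cA$ unpenalized amounts to projecting them out, as in
COLP. For fixed $\kappa$, the algorithm needs polynomially many lasso fits and
one-dimensional integrals. It does not use $B$, $b$ or the covariance of $\bx$.

\section{Theoretical performance of BCLS}\label{sec:theory}

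\subsection{The sure screening property}

We make three assumptions, with a constant $\kappa\ge1$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\bx\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in
$[1/\kappa,\kappa]$.
\item $R(1)=\var\{\E(\bx^\top\bb\mid y)\}/B^2\ge1/\kappa$.
\item $|\cT_\cD|\le s$ and $|\beta_j|\ge b$ on $\cT_\cD$, where
$b\ge p^{-\kappa}$, $B\le p^\kappa$ and $\tau\le1/2$.
\end{enumerate}
Assumption (A2) says that the response explains a fixed share of the variance of
the linear predictor. It holds in logistic, probit and Poisson regression
whenever $B\ge1$. The condition $\tau\le1/2$ describes the setting of interest,
in which the weakest remaining effects are small relative to the whole signal.
The other remaining effects may be large. We need no condition on marginal or
conditional correlations with the response, and no irrepresentable condition.

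The upper bound depends on the scales above $\tau$ and the lower bound on the
scales below it, through
\[
R^-(\tau)=\Bigg\{\sum_{r=0}^{\lfloor\log_2(1/\tau)\rfloor}\frac1{R(2^{-r})}\Bigg\}^{-1},
\qquad
R^+(\tau)=\Bigg\{\int_0^\tau\sqrt{R(q)}\,\frac{dq}q\Bigg\}^2 .
\]
Lemma~\ref{lem:R} shows that $R^-(\tau)/4\le R(\tau)\le R^+(\tau)$.

\begin{thm}\label{thm:upper}
There are constants $L_1,L_2,C$, depending only on $\kappa$, such that under
(A1)--(A3) the condition $nR^-(\tau)\ge Ct_e$ implies that BCLS satisfies
\[
P(\hat\cS=\cT_\cD)\ge1-p^{-1}.
\]
\end{thm}

\subsection{A lower bound for all screening methods}

The next theorem allows independent predictors, knowledge of $B$ and $b$,
unlimited computation and a selected model much larger than the true one.

\begin{thm}\label{thm:lower}
Let $\bx\sim N(0,I_p)$. Fix $f,B,b,s$ and $\cC$ such that (A2) holds and
$\tau\le1/2$, and let $s\le d<p_d$. For every, possibly randomized, method that
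selects a set $\hat\cS\subset\cD$ of size at most $d$, there is a vector $\bb$
with $\|\bb\|=B$, $\cC\subset\cT$, $|\cT_\cD|=s$ and $\beta_j=b$ on $\cT_\cD$,
for which
\[
P(\cT_\cD\subset\hat\cS)\le
\frac{C\log p}{\log(p_d/d)}\left\{\frac{nR^+(\tau)}{t_e}+\frac1{\log p}\right\}.
\]
The constant $C$ depends only on $\kappa$.
\end{thm}

The two theorems match under the following condition.
\begin{enumerate}[label=(A4),leftmargin=*]
\item $R^+(\tau)\le KR^-(\tau)$ for a constant $K$.
\end{enumerate}
By summing geometric series, (A4) holds if $R(q')\le K_0(q'/q)^\gamma R(q)$ for
all $q'\le q\le1$ and some constants $K_0,\gamma>0$. The next statement follows
at once from the theorems.

\begin{cor}\label{cor:main}
Assume (A1)--(A4) with $\kappa$ and $K$ fixed, and put
\[
n^*=\frac{t_e}{R(\tau)}=\frac{\log p}{b^2J(\tau)}.
\]
If $n\ge CKn^*$, then BCLS recovers $\cT_\cD$ with probability at least
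$1-p^{-1}$. If $p\to\infty$ and $n/n^*\to0$, then the worst-case probability of
sure screening tends to zero for every method that selects at most
$p_d\,p^{-\delta}$ predictors, where $\delta>0$ is fixed.
\end{cor}

Under these assumptions, reducing the dimension by a power of $p$ takes the same
order of sample size as exact recovery. The corollary also measures the value of
prior information. A known predictor contributes $1$ to $t_e$, and an unknown
one contributes $\log p$.

\section{Binary and count responses}\label{sec:examples}

\begin{prop}\label{prop:binary}
Let $y=\operatorname{sign}(\bx^\top\bb+\epsilon)$, where $\epsilon$ is
independent of $\bx$.
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon$ is standard logistic or standard normal and $B\ge1$, then
$R(q)\asymp q\min(1,qB)$, and $n^*$ has the order given in \eqref{eq:logit}.
\item If $\epsilon=0$, then $R(q)\asymp q$ and
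$n^*\asymp(B/b)\sqrt{(t_c+s\log p)\log p}$.
\end{enumerate}
In both cases (A2) and, for $\tau\le1/2$, (A4) hold with absolute constants.
\end{prop}

No method can therefore eliminate large known coefficients from a binary
response, since the sample size is proportional to $B$. The growth is linear,
however, while the usual guarantee for least squares on the labels grows like
$B^2$. When $b^2t_e\ge\log p$, the second term of \eqref{eq:logit} dominates.
Noisy labels are then as good as noiseless ones, up to a constant.

\begin{prop}\label{prop:poisson}
Let $y$ be Poisson with mean $\exp(\bx^\top\bb)$ and let $B\ge1$. Then
$R(q)\asymp\E\min(1,q^2B^2e^{BU})$ and (A2) holds, with absolute constants. Put
$\ell=\log\{\log p/(b^2t_e)\}$ and fix $\gamma>0$. If $\ell\ge\gamma B^2$ and
$\ell$ exceeds a constant depending on $\gamma$, then (A4) holds and
\[
n^*\asymp\frac{\log p}{b^2e^{B^2/2}}\,(1+\varkappa)\,e^{\varkappa^2/2},
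\qquad \varkappa=\max(B-\ell/B,0),
\]
with constants depending only on $\gamma$.
\end{prop}

The ordinary Fisher information is $e^{B^2/2}$. It gives the right order when
$B^2\le\ell$. Beyond this threshold it is carried by observations too rare to
determine $t_e$ parameters, and it understates the sample size by the factor
$(1+\varkappa)e^{\varkappa^2/2}$. When $B^2$ is of order $\log p$, this factor
can be a power of $p$.

\section{Concluding remarks}\label{sec:conclusion}

Under (A1)--(A4), estimating the coefficients of the known predictors has the
same effect on screening, up to constants, as blurring the linear predictor.
Some condition like (A4) is needed for this conclusion. In a nearly noiseless
linear model $R(\tau)$ is close to one, yet exhaustive search can succeed with
far fewer than $s\log p$ observations. The fresh batches used by BCLS are also
wasteful when $R$ is flat over many scales. For a linear model with
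$N(0,\sigma^2)$ errors and $B\ge\sigma$, Theorem~\ref{thm:upper} asks for a
sample size of order $\sigma^2\log p/b^2+t_e\log(1/\tau)$, and the last
logarithm is due to the batches.

Our results concern orders of magnitude. The constants are large, the size of
$\Psi$ is a high power of $p$, and we report no numerical study. Both proofs use
the normality of the predictors in an essential way. Practical versions of the
method and other designs remain to be studied.

\section*{Appendix}
\appendix
\section{Preliminaries}

Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise, and
may change from line to line. We write $I$ for mutual information and
$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Besides normal and chi-squared tail
bounds, we use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $G$ is a standard Gaussian matrix with $m$ rows and a subset $S$ of the
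unit sphere has Gaussian width $w(S)$, then
$\inf_{u\in S}\|Gu\|\ge\sqrt{m-1}-w(S)-z$ with probability at least
$1-e^{-z^2/2}$ \citep{Gor}.
\item (Bernstein) If $\E|Z|^j\le j!\,a$ for all $j\ge2$ and $0<\delta\le1$, the
mean of $m$ independent copies of $Z$ is within $\delta a$ of $\E Z$ with
probability at least $1-2e^{-c\delta^2ma}$.
\item $H^2\le\mathrm{KL}\le\chi^2$, and $\E_P\phi\le2\E_Q\phi+2H^2(P,Q)$ for
$0\le\phi\le1$. In a location family with Fisher information $I_0$, a shift by
$t$ has $H^2\le t^2I_0/4$.
\item If $\xi$ is independent of $(Z,Z')$, then
$I(\xi;Y\mid Z)\le I(\xi;Y\mid Z,Z')$.
\item Let $w$ be a bounded random vector and $W$ an independent Brownian motion.
Then $\Omega_t=\cov(w\mid tw+W_t)$ satisfies
$\frac d{dt}\E\tr\Omega_t=-\E\tr\Omega_t^2$ \citep[see][]{Eld}.
\end{enumerate}

\begin{lem}\label{lem:R}
Use the notation of Definition~\ref{def:R} and assume (A2).
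\begin{enumerate}[label=(\alph*)]
\item $R(q)/q^2$ and $R^+(q)/q^2$ are non-increasing. Moreover,
$q^2/\kappa\le R(q)\le R^+(q)$ and $R^-(q)\le4R(q)$.
\item $\E\hz^4\le CR(q)$.
\item If $0\le\phi(V,y)\le1$, then $\E(\phi e^{|\zeta|})\le C\{\E\phi+R(q)\}$.
\item The information density $\iota_q=\log\{f(y\mid BU)/f_q(y\mid V)\}$
satisfies $\E\iota_q\le R^+(q)$ and $\E\iota_q^2\le CR^+(q)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Realize all scales with one Brownian motion, taking $U=W_1$ and $V=W_t$ for
$t=1-q^2$. Write $\hz_q$ for $\hz$ at scale $q$, and put
\[
S_t=\hz_q/q=\E\{(U-W_t)/(1-t)\mid W_t,y\}.
\]
For $t'<t$, the Brownian bridge formula gives
$\E\{(U-W_t)/(1-t)\mid W_{t'},U\}=(U-W_{t'})/(1-t')$. With the Markov property
this yields $S_{t'}=\E(S_t\mid W_{t'},y)$. Hence $\E S_t^2=R(q)/q^2$ is
non-increasing in $q$. The other claims follow from this monotonicity, (A2) and
the definitions.

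(b) Given $(U,y)$, we have $\zeta\sim N(qU,1-q^2)$ and $V=U-q\zeta$. Also
$q\,\partial_V\hz=\var(\zeta\mid V,y)-1\ge-1$. For a bounded, non-decreasing
Lipschitz function $\phi$, Gaussian integration by parts therefore gives
$\E\{(\zeta-qU)\phi(\hz)\}\le\E\phi'(\hz)$. Apply this to truncations of the
cube and pass to the limit, noting that $\E\hz^4\le3$. By Young's inequality,
\[
\E\hz^4\le3R(q)+q\,\E|U||\hz|^3\le3R(q)+\tfrac34q^4+\tfrac34\E\hz^4 .
\]
Now use $q^2\le\kappa R(q)$.

(c) The case $q=1$ is immediate from (A2), so let $q<1$. The law of $(V,y)$ has
Fisher information $R(q)/q^2+1/(1-q^2)$ for translations of $V$. Tilting the
joint law by $e^{\pm2(\zeta-qU)}$ leaves $(U,y)$ unchanged and translates $V$ by
$\mp2q(1-q^2)$. The normalizing constant is at most $e^2$. Thus (F3) gives
\[
\E\{\phi e^{\pm2(\zeta-qU)}\}\le C\{\E\phi+R(q)+q^2\}.
\]
Further, $\E(\phi e^{\pm2qU})\le2\E\phi+2\E(e^{\pm qU}-1)^2\le2\E\phi+Cq^2$. The
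claim follows because $2e^{\pm\zeta}\le e^{\pm2(\zeta-qU)}+e^{\pm2qU}$.

(d) Assume $R^+(q)<\infty$. Given $y$, the path $W$ has a density proportional
to $f(y\mid BW_1)$ with respect to Wiener measure. By Girsanov's theorem,
$\widetilde W_t=W_t-\int_0^tS_{t'}dt'$ is then a Brownian motion; $S$ is the
F\"ollmer drift \citep[see][]{Leh}. It\^o's formula gives
\[
\iota_q=\int_{1-q^2}^1S_t\,d\widetilde W_t+\int_0^q\hz_r^2\,\frac{dr}r .
\]
Since $R(r)\le R^+(q)$ for $r\le q$, we get
$\E\iota_q=\int_0^qR(r)\,dr/r\le R^+(q)$. The stochastic integral has second
moment $2\E\iota_q$. By Minkowski's inequality and (b), the last integral has
$L^2$ norm at most $C\int_0^q\sqrt{R(r)}\,dr/r$.
\end{proof}

\begin{lem}\label{lem:contract}
Let $(Q_u)_{u\in\mathbb R}$ be probability densities. Let $a$ and $\bar a>0$ be
densities on $\mathbb R$, and write $Qa=\int Q_ua(u)\,du$. Then
\[
\chi^2(Qa\,\|\,Q\bar a)\le4\iint\frac{\{a(u)-\bar a(u)\}^2}{\bar a(u)}\,
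H^2(Q_u,Q_{u'})\,\bar a(u')\,du\,du'.
\]
\end{lem}

\begin{proof}
Put $\phi=a/\bar a-1$ and draw $u,u'$ independently from $\bar a$. Since
$\E\phi(u)=0$, we have $Qa-Q\bar a=\E\{\phi(u)(Q_u-Q_{u'})\}$ pointwise. By the
Cauchy--Schwarz inequality, its square is at most
\[
\E\{\phi(u)^2(\sqrt{Q_u}-\sqrt{Q_{u'}})^2\}\;\E(\sqrt{Q_u}+\sqrt{Q_{u'}})^2 .
\]
The second factor is at most $4Q\bar a$. Divide by $Q\bar a$ and integrate.
\end{proof}

\section{Proof of the main theorems}

\subsection{The upper bound}

Since $p\ge n\ge Ct_e$ in Theorem~\ref{thm:upper}, we may assume that $p$ is
large. Call a state $(v,h)$ of the algorithm \emph{valid} if $\|v-\ub\|\le h$,
where $\ub$ is one of $\pm\bb/\|\bb\|$. The initial state is valid. We fix a
valid state and condition on all earlier batches. Put
\[
\Gamma=\cov(\bx\mid x_0)=(\Sigma^{-1}+vv^\top/h^2)^{-1},
\qquad\|u\|_\Gamma^2=u^\top\Gamma u.
\]
Let $U=\bx^\top\bb/B$, $V=\E(U\mid x_0)$, $q^2=\var(U\mid x_0)$ and
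$\zeta=(U-V)/q$. These variables are distributed as in Definition~\ref{def:R}.
From $\|v\|_\Gamma\le h$ and $h^2I/(2\kappa)\preceq\Gamma\preceq\kappa I$ we get
\begin{equation}\label{eq:q}
\|\ub\|_\Gamma\le2\sqrt\kappa\,h,\qquad h/(2\kappa)\le q\le2\kappa h .
\end{equation}
For $\psi\in\Psi$, let $\hat\rho$ be the coefficient of $\zeta$ in the sample
regression of $\widetilde Y$ on $(x_0,\zeta)$. It is used only in the analysis.

\begin{lem}\label{lem:dict}
If $h\ge\tau$ and $mR(q)\ge Ct_e$, then with probability at least $1-p^{-3}$
some $\psi\in\Psi$ has $\hat\rho\ge c\sqrt{R(q)}$.
\end{lem}

\begin{proof}
Write $R=R(q)$. For $|\psi|\le1$, let $M_{a,\sigma}(\psi)=\E(2\psi\zeta-\psi^2)$,
computed with $y$ drawn from $f(\cdot\mid ax_0+\sigma\zeta)$. This functional is
maximized by $\psi_{a,\sigma}$. The true model corresponds to a pair
$(a_*,\sigma_*)$ with $|a_*|\le\sqrt\kappa B$ and
$\sigma_*=qB\in[b/(2\kappa),B]$. By the Cauchy--Schwarz inequality and
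Lemma~\ref{lem:R}(b),
\[
M_{a_*,\sigma_*}\Big(\frac{\hz}{1+\hz^2}\Big)\ge\E\frac{\hz^2}{1+\hz^2}
\ge\frac{R^2}{R+\E\hz^4}\ge cR .
\]
With $z=(t-ax_0)/\sigma$, the derivatives of $\varphi(z)/\sigma$ and
$z\varphi(z)/\sigma$ in $(a,\sigma)$ have $L^1(dt)$ norm at most
$C(1+|x_0|)/\sigma$. So $M_{a,\sigma}(\psi)$ is $Cp^{\kappa+1}$-Lipschitz on the
range of the grid, uniformly in $\psi$. As $R\ge q^2/\kappa\ge cp^{-4\kappa}$,
the function $\psi$ at the grid point nearest to $(a_*,\sigma_*)$ still satisfies
$\E(2\psi\zeta-\psi^2)\ge cR$ in the true model. Since
$\E\psi\zeta\le(R\,\E\psi^2)^{1/2}$, this gives
\[
\E\psi\zeta\ge cR,\qquad\E\psi^2\le4R .
\]
Lemma~\ref{lem:R}(c) yields $\E|\psi\zeta|^j\le j!\,CR$ for $j\ge2$. (If $q=1$,
then $x_0$ is independent of $(U,y)$ and is first averaged out.)

Let $\bm\psi$ and $\bm\zeta$ be the sample vectors. By (F2) and the independence
of $\zeta$ and $x_0$, with probability at least $1-p^{-3}$,
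\[
\bm\zeta^\top\bm\psi\ge cmR,\quad\|\bm\psi\|^2\le8mR,\quad
\|\bm\zeta\|^2\le2m,\quad|\bm\zeta^\top X_0|\le C\sqrt{\log p}\,\|X_0\|.
\]
Projecting out $X_0$ gives $\hat\rho\ge c\sqrt R-C\sqrt{\log p/m}$, which proves
the claim.
\end{proof}

\begin{lem}\label{lem:fit}
There is a constant $C_0$ with the following property. Let $L_1\ge C_0$ and put
$\eta=C_0L_1\sqrt{t_e/m}$. With probability at least $1-p^{-3}$, for every
$\psi\in\Psi$ there are $\mu\in\mathbb R$ and $\theta^\circ\in\mathbb R^p$ such
that
\begin{enumerate}[label=(\roman*)]
\item $\|\theta(\emptyset)-\mu\ub\|_\Gamma\le\eta$ and
$|\mu|\,\|\ub\|_\Gamma\ge|\hat\rho|-\eta$;
\item $|\theta^\circ_j-\mu\bar\beta_j|\le C_0\sqrt{\log p/m}\,(1+|\bar\beta_j|/h)$
for all $j$;
\item if $|\theta_j^\circ|\ge24\kappa\lambda$ on $\cT_\cD$, then
$\theta(\cF_{l_*})=\theta^\circ$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\Psi|\le p^C$ and $m\ge C_0t_e$. By enlarging constants, each event
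below fails with probability at most any prescribed power of $1/p$. It therefore
suffices to treat one $\psi$ and one $j$ at a time. Put $\cU=\cA\cup\cT$, so that
$|\cU|\le2t_e$. Let $\theta^\circ$ be the coefficient of $\bx$ in the least
squares fit of $\widetilde Y$ on $(X_0,X_\cU)$, extended by zeros. Let $r^\circ$
be the residual.

\emph{The oracle fit.} Complete $x_0/\sqrt{\var x_0}$ and $\zeta$ to an
orthonormal basis of the span of $(x_0,\bx_\cU)$ in $L^2$. The added variables
are independent of $(x_0,\zeta,y)$. Their coefficients on $\bx$ form a matrix $O$
with $O^\top\Gamma O=I$. Let $G$ be the sample matrix of the whole basis and $G'$
that of the added variables. Let $\rho^\circ$ and $\alpha^\circ$ be the fitted
coefficients of $\zeta$ and $G'$. Then
\[
\theta^\circ=\mu\ub+O\alpha^\circ,\qquad|\mu|\,\|\ub\|_\Gamma=|\rho^\circ|.
\]
Let $r$ be the residual of $\widetilde Y$ on the first two columns of $G$. It is
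independent of $G'$ and has norm at most $\sqrt m$. The coefficient vectors of
the two fits differ by $(G^\top G)^{-1}G^\top r$. With the required probability,
$G^\top G\succeq mI/4$ and $\|G^\top r\|=\|G'^\top r\|\le C\sqrt{mt_e}$. Hence
\begin{equation}\label{eq:oracle}
|\rho^\circ-\hat\rho|+\|\theta^\circ-\mu\ub\|_\Gamma\le C\sqrt{t_e/m}.
\end{equation}
For a fixed unit vector $u$, a rotation of the added variables shows that
$u^\top\alpha^\circ=G_u^\top P\widetilde Y/G_u^\top PG_u$. Here $G_u=G'u$, and $P$
projects off all other columns. The vector $G_u$ is standard normal and
independent of $(P,\widetilde Y)$. So $|u^\top\alpha^\circ|\le C\sqrt{\log p/m}$.
Row $j$ of $O$ has squared norm at most $(\Gamma^{-1})_{jj}\le\kappa+v_j^2/h^2$,
and $|v_j|\le|\bar\beta_j|+h$. This proves (ii).

\emph{The penalized fits.} Since $\operatorname{supp}(v)\subset\cA$, we can
replace the column $X_0$ by the column of the variables $g$. This
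reparametrization changes no coefficient in $\cA^c$. The new design $Z$ has
covariance $\operatorname{diag}(1,\Sigma)$. After whitening, the cone
$\|\Delta_{\cA^c}\|_1\le5\sqrt s\|\Delta\|$ meets the unit sphere in a set of
Gaussian width at most $C\sqrt{t_e}$. By (F1),
\begin{equation}\label{eq:RE}
\|Z\Delta\|^2/m\ge\|\Delta\|^2/(4\kappa)\quad\text{on this cone.}
\end{equation}
For $j\notin\cU$, the column $X_j$ is a combination of the columns of $X_\cU$
plus Gaussian noise that has variance at most $\kappa$ and is independent of
$r^\circ$. Thus $|X_j^\top r^\circ|/m\le\lambda/2$.

Put $\cT'=\cT\setminus\cA$, and suppose that the symmetric difference
$\mathcal E=\cF\triangle\cT'$ has at most $s$ elements. Let $\Delta$ be the
difference between the penalized and the oracle coefficients in the new
parametrization. Comparing their objective values gives
\[
\frac{\|Z\Delta\|^2}{2m}\le\lambda\|\Delta_{\mathcal E}\|_1
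-\frac\lambda2\|\Delta_{(\cA\cup\cF\cup\cT')^c}\|_1 .
\]
Hence $\|\Delta_{\cA^c}\|_1\le3\|\Delta_{\cF\cup\cT'}\|_1\le3\sqrt{2s}\|\Delta\|$,
and \eqref{eq:RE} yields
\begin{equation}\label{eq:lasso}
\|\Delta\|\le8\kappa\lambda\,|\cF\triangle\cT'|^{1/2}.
\end{equation}
A conditional variance is at most the variance for Gaussian variables, so
$\|\theta(\cF)-\theta^\circ\|_\Gamma\le\sqrt\kappa\|\Delta\|$. Taking
$\cF=\emptyset$ and using \eqref{eq:oracle} proves (i).

Under the hypothesis of (iii), take $\cF=\cF_l$. Every
$j\in\cF_{l+1}\triangle\cT'$ has $|\Delta_j|\ge12\kappa\lambda$. By
\eqref{eq:lasso}, $|\cF_{l+1}\triangle\cT'|\le\frac12|\cF_l\triangle\cT'|$.
Therefore $\cF_{l_*}=\cT'$, and \eqref{eq:lasso} gives $\Delta=0$ for this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L_1=C_0$, and then take $L_2$ sufficiently large. There are at most $p$
batches. With probability at least $1-p^{-1}$, the conclusions of
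Lemmas~\ref{lem:dict} and~\ref{lem:fit} hold for every batch that starts from a
valid state and meets their hypotheses. We work on this event.

For such a batch and any $\psi$, put $\Delta=\theta(\emptyset)-\mu\ub$ and
$u=\Gamma\Delta$. Then
\[
\Delta=\Sigma^{-1}u+v\,(v^\top u)/h^2,\qquad
u^\top\Sigma^{-1}u+(v^\top u)^2/h^2=\|\Delta\|_\Gamma^2\le\eta^2.
\]
Since $\|v-\ub\|\le h$, it follows that
\begin{equation}\label{eq:geom}
\theta(\emptyset)=\mu'\ub+w,\qquad h|\mu'-\mu|\le\eta,\qquad
\|w\|\le2\sqrt\kappa\,\eta.
\end{equation}

\emph{Validity is preserved.} For an accepted fit, \eqref{eq:geom} shows that
$h|\mu|$ and $h|\mu'|$ are both at least $\frac12L_2\sqrt{t_e/m}$. The pruning in
Step 5 is a Euclidean projection onto a set that contains $\mu'\ub$. The pruned
vector is therefore within $2\|w\|$ of $\mu'\ub$. The new $v$ is within
$4\|w\|/|\mu'|\le h/2$ of $\operatorname{sign}(\mu')\ub$. By induction, all
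states are valid.

\emph{Accepted fits with $h<2\tau$ select $\cT_\cD$.} For $j\in\cT_\cD$ we have
$|\bar\beta_j|\ge b/(\sqrt\kappa B)=\tau\sqrt{\log p/(\kappa t_e)}$. Thus
\[
|\mu\bar\beta_j|\ge\frac{L_2}{4\sqrt\kappa}\sqrt{\frac{\log p}m}.
\]
Since $t_e\ge\log p$, the error in Lemma~\ref{lem:fit}(ii) is at most
$\lambda+|\mu\bar\beta_j|/2$. So $|\theta_j^\circ|\ge24\kappa\lambda$ on
$\cT_\cD$, while $|\theta_j^\circ|\le\lambda$ outside $\cT$.
Lemma~\ref{lem:fit}(iii) gives $\hat\cS=\cT_\cD$.

\emph{Such a fit is reached.} Let $h=2^{-r}\ge\tau$. For the function in
Lemma~\ref{lem:dict}, we obtain from \eqref{eq:q}, \eqref{eq:geom} and
Lemma~\ref{lem:fit}(i) that $h\|\theta(\emptyset)\|\ge c\sqrt{R(q)}-C\eta$. The
test is thus passed once $m\ge Ct_e/R(q)$. By doubling, this value of $h$ uses at
most $Ct_e/R(q)$ observations in total. With $r_0=\lceil\log_2(2\kappa)\rceil$,
Lemma~\ref{lem:R}(a) and \eqref{eq:q} give $R(q)\ge cR(2^{-\max(r-r_0,0)})$. All
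values $h\ge\tau$ together therefore use at most $Ct_e/R^-(\tau)\le n$
observations. The last of them is below $2\tau$. From then on, $\hat\cS=\cT_\cD$.
\end{proof}

\subsection{The lower bound}

In the next lemma, $w$ represents the coefficients of the known predictors and
$\xi$ the contribution of the remaining ones. No smoothness of $Q_u$ in $u$ is
assumed. The factor $\alpha^2$ arises because the uncertainty about $w$ smooths
the model.

\begin{lem}\label{lem:cavity}
There are absolute constants $\varepsilon,C>0$ with the following property. Let
$(Q_u)_{u\in\mathbb R}$ be probability densities. Let $G,G'$ be independent
standard normal variables, draw $o$ from $Q_G$, and put
$\iota=\log\{Q_G(o)/(Q\varphi)(o)\}$. Suppose that
\begin{equation}\label{eq:M}
\E\iota\le M,\qquad\E\iota^2\le M,\qquad
\E\{H^2(Q_G,Q_{G'})e^{(G^2+G'^2)/4}\}\le M .
\end{equation}
Let $w$ be uniform on the unit sphere of $\mathbb R^k$, and let
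$z_i\sim N(0,I_k)$ and $\xi_i\sim N(0,1)$, $i\le n$, all be independent. Draw
the $o_i$ independently from $Q_{G_i}$, where
$G_i=\sqrt{1-\alpha^2}\,z_i^\top w+\alpha\xi_i$. If $k\ge1/\varepsilon$,
$\alpha^2\le\varepsilon$ and $nM\le\varepsilon k$, then
\[
I(\xi_1,\dots,\xi_n;o_1,\dots,o_n\mid z_1,\dots,z_n)
\le CnM(\alpha^2+1/k)+Cne^{-\varepsilon k}.
\]
\end{lem}

\begin{proof}
Put $\varepsilon_0=1/32$ and $\varepsilon=\varepsilon_0^2/100$. All constants in
this proof are absolute.

\emph{Step 1: reduction to one observation.} Let $\mathcal H$ consist of
$(z_j,\xi_j,o_j)_{j<n}$ and the side information $tw+W_t$, where $W$ is an
independent Brownian motion. By the chain rule, (F4) and symmetry, the
information to be bounded is at most $nI(\xi_n;o_n\mid z_n,\mathcal H)$. We drop
the subscript $n$. Let $\nu$ be the law of $w$ given $\mathcal H$, and let
$\Omega$ be its covariance. Since $\tr\Omega\le1$, (F5) provides a deterministic
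$t\le\varepsilon k$ for which
\begin{equation}\label{eq:pin}
\E\tr\Omega^2\le1/(\varepsilon k).
\end{equation}

\emph{Step 2: the posterior is spread out.} Let $\nu_0$ be the uniform law on
the sphere. Let $\Lambda(w)$ be the likelihood ratio of $\mathcal H$ given $w$
against the law under which the side information is $W_t$ and the $o_j$ are
drawn from $Q\varphi$ independently of everything else. Then
$d\nu/d\nu_0=\Lambda/\int\Lambda\,d\nu_0$. The denominator is the marginal
likelihood ratio, so it is below $e^{-\varepsilon k}$ with probability at most
$e^{-\varepsilon k}$. At the true $w$, the mean and variance of $\log\Lambda(w)$
are both at most $t+nM\le2\varepsilon k$. By Chebyshev's inequality,
$(d\nu/d\nu_0)(w)\le e^{4\varepsilon k}$ with probability at least $1-C/k$.

Let $e$ be a unit vector parallel to the mean of $\nu$, chosen arbitrarily if the
mean is zero. Write $w=(e^\top w)e+w^\perp$, so that $\E_\nu w^\perp=0$. Define
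\[
\mathcal G=\{w:(d\nu/d\nu_0)(w)\le e^{4\varepsilon k},\
|e^\top w|\le\varepsilon_0\},\qquad\delta=\nu(\mathcal G^c).
\]
As $\nu_0(|e^\top w|>\varepsilon_0)\le2e^{-k\varepsilon_0^2/2}$, we have
$\E\delta\le C/k$. The event $\{w\notin\mathcal G\}\cup\{\delta>1/2\}$ has
probability at most $3\E\delta$. By (F4), we may reveal whether it occurs, and
reveal $w$ when it does. Given $w$, the information is at most
$I(G;o)=\E\iota\le M$. This event therefore contributes at most $CM/k$.

It remains to fix $\mathcal H$ with $\delta\le1/2$ and to let $w$ have the law
$\nu'=\nu(\cdot\mid\mathcal G)\le2\nu$. We write $\E'$ for expectation over
independent $w,w'$ from $\nu'$.

\emph{Step 3: two replicas.} Put $T=e^\top z$ and $g=(\xi,z^\perp)$. Then
$G=\rho_wT+g^\top\omega$, where
\[
\rho_w=\sqrt{1-\alpha^2}\,e^\top w,\qquad
\omega=(\alpha,\sqrt{1-\alpha^2}\,w^\perp),\qquad
\sigma_w^2:=\|\omega\|^2=1-\rho_w^2 .
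\]
Fix $T$. Given $w$, the variable $G$ has density
$a_w(u)=\varphi(\zeta_w)/\sigma_w$, where $\zeta_w=(u-\rho_wT)/\sigma_w$. Put
$\bar a=\E'a_w$. Given $g$, it has a density $a^g$ because $\nu'\ll\nu_0$, and
$\E_ga^g=\bar a$. By the chain rule and (F3),
\begin{equation}\label{eq:chi}
I(\xi;o\mid z)\le I(g;o\mid T)\le\E_{T,g}\,\chi^2(Qa^g\,\|\,Q\bar a).
\end{equation}
In view of Lemma~\ref{lem:contract}, we must bound $\var_g\{a^g(u)\}/\bar a(u)$.

For fixed $w,w'$ and a common $g$, the two values of $G$ are jointly normal with
correlation $r=\omega^\top\omega'/(\sigma_w\sigma_{w'})$. Their joint density at
$(u,u)$ is $a_wa_{w'}K_r(\zeta_w,\zeta_{w'})$, where
\[
K_r(\zeta,\zeta')=\frac1{\sqrt{1-r^2}}
\exp\Big\{\frac{2r\zeta\zeta'-r^2(\zeta^2+\zeta'^2)}{2(1-r^2)}\Big\}.
\]
Average $a^g$ over shrinking intervals around $u$ and apply Fatou's lemma. The
joint densities are bounded by $C(1-r^2)^{-1/2}$, which is integrable by
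\eqref{eq:near} below. Hence, for almost every $u$,
$\var_g\{a^g(u)\}\le\E'\{a_wa_{w'}(K_r-1)\}$. Moreover,
\begin{equation}\label{eq:mehler}
K_r-1\le r\zeta\zeta'+Cr^2e^{\varepsilon_0(\zeta^2+\zeta'^2)}
+K_r\,1\{|r|>\varepsilon_0\}.
\end{equation}
For $|r|\le\varepsilon_0$ this is Taylor's formula in $r$. For
$|r|>\varepsilon_0$ the second term on the right dominates $|r\zeta\zeta'|$.

\emph{Step 4: the first two terms of \eqref{eq:mehler}.} Put
$A=e^{\varepsilon_0(u^2+T^2)}$. Since $|\rho_w|\le\varepsilon_0$, we have
$|\zeta_w^2-u^2|\le2\varepsilon_0(u^2+T^2)$. Consequently
\begin{equation}\label{eq:env}
\varphi(u)/A\le a_w(u)\le2\varphi(u)A,\qquad e^{\varepsilon_0\zeta_w^2}\le A^2 .
\end{equation}
The first term contributes $\|\E'(F\omega)\|^2$, where $F=a_w\zeta_w/\sigma_w$.
As a function of $\rho_w\in[-\varepsilon_0,\varepsilon_0]$, both $F$ and its
derivative are bounded in absolute value by $C\varphi(u)A^2$. We also have
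\[
\|\E'w^\perp\|\le2\delta,\qquad\var_{\nu'}(\rho_w)\le2\|\Omega\|,\qquad
\|\E'(w^\perp w^{\perp\top})\|\le2\|\Omega\|,
\]
with $\|\cdot\|$ the operator norm for matrices. Decompose
\[
\E'(Fw^\perp)=\E'\{(F-\E'F)w^\perp\}+\E'F\,\E'w^\perp .
\]
The squared norm of the first part is at most $2\|\Omega\|\var_{\nu'}(F)$.
Therefore
\[
\|\E'(F\omega)\|^2\le C\varphi(u)^2A^4(\alpha^2+\delta^2+\|\Omega\|^2).
\]
The second term contributes at most $C\varphi(u)^2A^6\E'r^2$, and
$\E'r^2\le C(\alpha^4+\tr\Omega^2)$.

Put $\Theta=\alpha^2+\delta+\tr\Omega^2$. After division by $\bar a(u)$, the two
contributions total at most $C\Theta\varphi(u)A^7$. Insert this in
Lemma~\ref{lem:contract} and bound $\bar a(u')$ by \eqref{eq:env}. Since
$7\varepsilon_0<1/4$, the result is at most $C\Theta Me^{8\varepsilon_0T^2}$ by
\eqref{eq:M}. Its mean over $T$ is at most $C\Theta M$.

\emph{Step 5: the last term of \eqref{eq:mehler}.} Let $r_0$ be the cosine of
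the angle between $w^\perp$ and $w'^\perp$. Then $r=c_1c_1'+c_2c_2'r_0$, where
$c_1=\alpha/\sigma_w$, $c_2=(1-c_1^2)^{1/2}$, and likewise for $w'$. As
$c_1^2,c_1'^2\le2\varepsilon$, we have $1-|r|\ge(1-|r_0|)/2$, and
$|r|>\varepsilon_0$ implies $|r_0|>\varepsilon_0/2$. If $w'$ is drawn from
$\nu_0$, the density of $r_0$ is at most $C\sqrt k(1-r_0^2)^{(k-4)/2}$. Since
$\nu'\le2e^{4\varepsilon k}\nu_0$, it follows that
\begin{equation}\label{eq:near}
\sup_{w\in\mathcal G}\int\frac{1\{|r|>\varepsilon_0\}}{(1-|r|)^{3/2}}\,\nu'(dw')
\le C\sqrt k\,e^{4\varepsilon k}(1-\varepsilon_0^2/4)^{(k-7)/2}
\le Ce^{-\varepsilon k}.
\end{equation}
The joint density satisfies
\[
a_wa_{w'}K_r\le\frac C{\sqrt{1-r^2}}
\exp\Big\{-\frac{\zeta_w^2+\zeta_{w'}^2}{2(1+|r|)}\Big\}.
\]
By the inequality of arithmetic and geometric means and the symmetry between $w$
and $w'$, we may replace the exponential under $\E'$ by
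\[
e^{-\zeta_w^2/(1+|r|)}\le Ca_we^{-(1-|r|)\zeta_w^2/4}
\le\frac{Ca_w}{(1-|r|)(1+\zeta_w^2)} .
\]
Now $|\zeta_w|\ge(|u|-|T|)_+$. By \eqref{eq:near}, the contribution of this term
to $\var_g\{a^g(u)\}/\bar a(u)$ is at most
$Ce^{-\varepsilon k}/\{1+(|u|-|T|)_+^2\}$. Using $H^2\le2$ in
Lemma~\ref{lem:contract}, its contribution to \eqref{eq:chi} is at most
$Ce^{-\varepsilon k}\E(1+|T|)$.

Finally, average over $\mathcal H$. By \eqref{eq:pin} and Step 2,
$\E\Theta\le\alpha^2+C/k$. Multiplying by $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\cT_\cD$ uniformly among the subsets of $\cD$ of size $s$, and give its
members the coefficient $b$. The vector $\bb_\cC$ is chosen independently, as
described below. Let $X$ and $Y$ denote the full data, and put
\[
\xi=s^{-1/2}\sum_{j\in\cT_\cD}X_j,\qquad\alpha^2=\frac{s\log p}{t_e}.
\]
Then $X_\cD\bb_\cD=B\tau\alpha\,\xi$, and
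\[
I(\cT_\cD;X,Y)\le I(\cT_\cD,X_\cD;Y\mid X_\cC)=I(\xi;Y\mid X_\cC)=:I_* .
\]
If $\hat\cS$ were independent of $\cT_\cD$, it would contain $\cT_\cD$ with
probability at most $(d/p_d)^s$. Data processing gives the Fano bound
\[
P(\cT_\cD\subset\hat\cS)\le\frac{I_*+\log2}{s\log(p_d/d)}
\]
on average over the prior. It is therefore enough to prove
\begin{equation}\label{eq:goal}
I_*\le C\alpha^2nR^+(\tau)+C .
\end{equation}
We may assume that $nR^+(\tau)\le ct_e$ for a small $c$, since otherwise the
theorem is trivial. Let $\varepsilon$ be the constant of Lemma~\ref{lem:cavity}.

Suppose first that $\alpha^2>\varepsilon/2$. Take for $\bb_\cC$ a fixed vector
with equal entries and norm $B(1-\tau^2\alpha^2)^{1/2}$. By
Lemma~\ref{lem:R}(d), $I_*=n\E\iota_{\tau\alpha}\le nR^+(\tau)$. This gives
\eqref{eq:goal}.

Suppose next that $\alpha^2\le\varepsilon/2$. Then $k=t_c-1$ satisfies
$k\ge t_e/2\ge\varepsilon^{-1}\log p$. Take
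\[
\bb_\cC=B\big(\sqrt{1-\tau^2},\ \tau\sqrt{1-\alpha^2}\,w\big),
\]
with $w$ uniform on the unit sphere of $\mathbb R^k$. Almost surely
$\|\bb\|=B$ and $\cC\subset\cT$. Write $\bx_\cC=(x_1,z)$ and
$V=\sqrt{1-\tau^2}\,x_1$. Let $Q_u$ be the density of $o=(V,y)$ when $y$ is drawn
from $f(\cdot\mid BV+B\tau u)$. Then $I_*$ is the information in
Lemma~\ref{lem:cavity}, and $\iota=\iota_\tau$.

We claim that \eqref{eq:M} holds with $M=CR^+(\tau)$. The first two conditions
are Lemma~\ref{lem:R}(d). For the third, put $q=\sqrt2\tau$. After the
exponential weight is absorbed into the normal densities, the expectation equals
\[
2\,\E H^2\{f(\cdot\mid BV+BqG),\,f(\cdot\mid BV+BqG')\}.
\]
The squared Hellinger distance between $N(0,1-\tau^2)$ and $N(0,1-q^2)$ is at
most $C\tau^4$. By (F3), we may give $V$ the latter law at the cost of a factor
two and an additive term $C\tau^4$. Apply the triangle inequality through
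$f_q(\cdot\mid V)$, and then $H^2\le\mathrm{KL}$. The expectation is at most
$16\E\iota_q+C\tau^4$, which is at most $CR^+(\tau)$ by Lemma~\ref{lem:R}(a)
and~(d). This proves the claim.

Lemma~\ref{lem:cavity} now applies. Since $1/k\le2\alpha^2$ and
$ne^{-\varepsilon k}\le n/p\le1$, it gives \eqref{eq:goal}.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Put $\sigma=1/B$ in (a) and $\sigma=0$ in (b). Let $F$ be the distribution
function of $q\zeta+\sigma\epsilon$. By symmetry,
\[
R(q)=q^2\,\E\frac{F'(V)^2}{F(V)\{1-F(V)\}} .
\]
On the interval $[-(q+\sigma),q+\sigma]$ we have $F'\ge c/(q+\sigma)$, and $V$
falls in this interval with probability at least $c(q+\sigma)$. Hence
$R(q)\ge cq^2/(q+\sigma)$.

The functional $\int F'^2/\{F(1-F)\}$ is convex and translation invariant, so
convolution cannot increase it. Its value is of order $1/q$ for $q\zeta$ and of
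order $1/\sigma$ for $\sigma\epsilon$. For $q\le1/2$ the density of $V$ is
bounded, which gives $R(q)\le Cq^2/(q+\sigma)$. For $q>1/2$ the same bound follows
from $R\le1$. Thus $R(q)\asymp q^2/(q+\sigma)$. In particular $R(1)\ge c$, and
$R(q')\le C(q'/q)R(q)$ for $q'\le q$. This proves (A2) and (A4), and substituting
$q=\tau$ gives $n^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
Put $a=qB$ and $\Lambda=\E(e^{BU}\mid V)=e^{BV+a^2/2}$. Let first $a\le1$.
Integration by parts gives $\hz=a\,\E(y-e^{BU}\mid V,y)$, so
$\E(\hz^2\mid V)\le\min(1,a^2\Lambda)$. Conversely,
\[
\E(\hz^2\mid V)\ge\frac{\cov(\zeta,y\mid V)^2}{\var(y\mid V)}
=\frac{a^2\Lambda}{1+(e^{a^2}-1)\Lambda}\ge\tfrac13\min(1,a^2\Lambda).
\]
Moreover, $\E\min(1,a^2\Lambda)\asymp\E\min(1,a^2e^{BU})$. One direction is
Jensen's inequality, and the other follows by restricting to $\zeta\ge0$.

Let next $a\ge1$ and $V\ge0$. The probability that $y>e^{BV}$ is increasing in
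$\zeta$. It exceeds $4/5$ for $\zeta\ge2$ by Chebyshev's inequality, and it is
below $1/5$ for $\zeta\le-2$ by Markov's inequality. The indicator of this event
thus has conditional covariance at least $c$ with $\zeta$. Hence $R(q)\asymp1$.
This proves the formula for $R$, and (A2).

Let $Z$ be an independent standard exponential variable and put
$\bar F(t)=P(BU+Z\ge t)$. We have shown that
$R(q)\asymp\bar F\{-2\log(qB)\}$, and $\ell=-2\log(\tau B)$. The function
$\bar F$ is log-concave and $\bar F(0)\ge1/2$. With $\vartheta=\min(\gamma,1/2)$,
Chernoff's bound gives $\bar F(\ell)\le2e^{-\vartheta\ell/2}$. For large $\ell$,
the chord of $\log\bar F$ over $[0,\ell]$ therefore has slope at most
$-\vartheta/4$. By concavity,
\[
\bar F(t)\ge\bar F(\ell)e^{\vartheta(\ell-t)/4}\quad(0\le t\le\ell),\qquad
\bar F(t)\le\bar F(\ell)e^{-\vartheta(t-\ell)/4}\quad(t\ge\ell).
\]
With constants depending on $\gamma$, these bounds give
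\[
R^+(\tau)\le C\bar F(\ell),\qquad
\frac1{R^-(\tau)}\le\frac C{\bar F(\ell)}+C(1+\log B)\le\frac C{\bar F(\ell)}.
\]
So (A4) holds and $n^*\asymp t_e/\bar F(\ell)$. Finally, with $\Phi$ the standard
normal distribution function,
\[
\bar F(\ell)=\Phi(-\ell/B)+e^{B^2/2-\ell}\,\Phi(\ell/B-B).
\]
We have $\Phi(-z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$, and $\ell/B\ge\gamma B$.
The first term is thus at most a constant times the second, which is of order
$e^{B^2/2-\ell}e^{-\varkappa^2/2}/(1+\varkappa)$. The identity
$t_ee^\ell=\log p/b^2$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Balcan and Long(2013)]{BL} M.-F. Balcan and P. M. Long. Active and
passive learning of linear separators under log-concave distributions. In
\emph{Conference on Learning Theory}, 2013.

\bibitem[Barbier et al.(2019)]{BKMMZ} J. Barbier, F. Krzakala, N. Macris,
L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in
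high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA},
116, 2019.

\bibitem[Barut et al.(2016)]{CSIS} E. Barut, J. Fan and A. Verhasselt.
Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.}, 111,
2016.

\bibitem[Brillinger(1982)]{Bri} D. R. Brillinger. A generalized linear model
with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L.
Lehmann}, 1982.

\bibitem[Chen and Mazumdar(2026)]{CM} J. Chen and A. Mazumdar. Minimax optimal
estimator and improved error rate for the MLE in logistic regression with
Gaussian design. arXiv:2608.17260, 2026.

\bibitem[Diakonikolas et al.(2018)]{DKS} I. Diakonikolas, D. M. Kane and
A. Stewart. Learning geometric concepts with nasty noise. In \emph{ACM Symposium
on Theory of Computing}, 2018.

\bibitem[Eldan(2020)]{Eld} R. Eldan. Taming correlations through
entropy-efficient measure decompositions with applications to mean-field
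approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem[Fan and Lv(2008)]{SIS} J. Fan and J. Lv. Sure independence screening
for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 2008.

\bibitem[Fan and Song(2010)]{FS} J. Fan and R. Song. Sure independence screening
in generalized linear models with NP-dimensionality. \emph{Ann. Statist.}, 38,
2010.

\bibitem[Gordon(1988)]{Gor} Y. Gordon. On Milman's inequality and random
subspaces which escape through a mesh in $\mathbb R^n$. In \emph{Geometric
Aspects of Functional Analysis}, 1988.

\bibitem[Hsu and Mazumdar(2024)]{HM} D. Hsu and A. Mazumdar. On the sample
complexity of parameter estimation in logistic regression with normal design. In
\emph{Conference on Learning Theory}, 2024.

\bibitem[Lehec(2013)]{Leh} J. Lehec. Representation formula for the entropy and
functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49,
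2013.

\bibitem[Li and Duan(1989)]{LD} K.-C. Li and N. Duan. Regression analysis under
link violation. \emph{Ann. Statist.}, 17, 1989.

\bibitem[Matsumoto and Mazumdar(2025)]{MM} N. Matsumoto and A. Mazumdar.
Learning sparse generalized linear models with binary outcomes via iterative
hard thresholding. arXiv:2502.18393, 2025.

\bibitem[Neykov et al.(2016)]{NLC} M. Neykov, J. S. Liu and T. Cai.
$L_1$-regularized least squares for support recovery of high dimensional single
index models with Gaussian designs. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Reeves(2017)]{Ree} G. Reeves. Conditional central limit theorems for
Gaussian projections. In \emph{IEEE International Symposium on Information
Theory}, 2017.

\bibitem[Scarlett and Cevher(2017)]{SC} J. Scarlett and V. Cevher. Limits on
support recovery with probabilistic models: an information-theoretic framework.
\emph{IEEE Trans. Inform. Theory}, 63, 2017.

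\bibitem[Wang and Leng(2016)]{HOLP} X. Wang and C. Leng. High dimensional
ordinary least squares projection for screening variables. \emph{J. R. Stat.
Soc. B}, 78, 2016.

\bibitem[Zhang et al.(2019)]{ZJL} N. Zhang, W. Jiang and Y. Lan. Conditional
variable screening via ordinary least squares projection. arXiv:1910.11291, 2019.

\bibitem[Zhang(2013)]{Zh} T. Zhang. Multi-stage convex relaxation for feature
selection. \emph{Bernoulli}, 19, 2013.
\end{thebibliography}
\end{document}
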